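# Average-Case Analysis of Rocchio's Relevance Feedback Algorithm: Overlap Replaces Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhu proved that, in the worst case, Rocchio's algorithm needs a number of relevance judgments linear in the vocabulary size. They asked for its average-case complexity and for a comparison with Winnow. We show that on random corpora the cost is governed by the overlap between different documents.

The general result is a new Perceptron convergence theorem. Take any $M$ labeled vectors with norms at most $R$, margin $\gamma$, and pairwise inner products at most $r$ in absolute value, and keep each with probability $\pi$. With high probability the Perceptron makes $O(\pi R^2/\gamma^2+(1+r/\gamma^2)^2\log^2M)$ mistakes on the retained vectors, in every order.

For $N$ documents over $n$ terms from a topic model with expected overlap at most $\lambda$, Rocchio's algorithm with factors $\pm1$ retrieves every $k$-term disjunction exactly after $O(k(1+k\lambda)\log(nN))$ mistakes against an adversarial user. On uniform sparse corpora with $k\lambda\ge1$ this is tight up to a constant, even for a sympathetic user, arbitrary factors, and any of the four typical similarities. For independent terms with arbitrary frequencies and one-term queries, we give a term weighting that is optimal among all embeddings up to logarithmic factors.

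**Keywords:** relevance feedback, Perceptron, average-case complexity, similarity, topic model, mistake bound.

## 1. Introduction

In relevance feedback a user marks documents as relevant or irrelevant, and the system revises its query. Rocchio's algorithm (Rocchio, 1971) takes the new query to be a linear combination of the initial query and the judged documents. Its cost to the user is the number of judgments.

Chen and Zhu (2002), building on (Kivinen et al., 1997), showed that an adversary can force $\Omega(n)$ judgments over $\{0,1\}^n$, even when the target is a single term. Later papers treated discretized vector spaces (Chen and Fu, 2007) and fixed updating factors (Chen et al., 2010), again in the worst case. Winnow (Littlestone, 1988), by contrast, learns a disjunction of $k$ terms with $O(k\log n)$ mistakes.

These bounds do not explain why Rocchio's algorithm is useful, and Chen and Zhu raised four questions about the gap. What is its complexity on a random corpus, such as one from the topic model of (Papadimitriou et al., 2000)? Is Winnow better on average? Does the lower bound survive a sympathetic user? Does the similarity matter on average? The first two are their Problems 3 and 4.

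We address all four through one quantity. The classical mistake bound $R^2/\gamma^2$ (Novikoff, 1962) involves the similarity of a document to itself, which is its length. We show that on random data it can be replaced by the similarity between *different* documents, which may be far smaller.

1. Subsampling an arbitrary data set at rate $\pi$ multiplies Novikoff's bound by $O(\pi)$, up to an additive term that does not involve $R$ (Theorem 10). For samples from an arbitrary distribution, $R$ then enters the mistake bound only through a logarithm (Corollary 11). Nothing is assumed about independence of coordinates.
2. When terms are independent given the topics, Rocchio's algorithm makes $O(k(1+k\lambda)\log(nN))$ mistakes against every user (Corollary 14).
3. On uniform sparse corpora with $k\lambda\ge1$, a sympathetic user saves only a constant factor (Theorem 15). The algorithm matches Winnow's guarantee for documents of up to about $\sqrt{n/k}$ terms and falls behind after that.
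4. With a random user, the linear dependence on overlap cannot be removed by any embedding, even one trained on the corpus (Theorem 16). For one-term queries, a single explicit weighting meets this bound in all frequency bands at once, up to logarithms.

Earlier average-case and smoothed analyses of the Perceptron (Baum, 1990; Blum and Dunagan, 2002) use randomness to supply a margin. We use it to remove the radius. The closest upper bounds we know concern benign overfitting. Cao, Gu and Belkin (2021) bound the risk of the maximum margin classifier by a quantity involving the squared Frobenius norm of the covariance and the fourth power of the signal, which parallels our $r^2/\gamma^4$. Their result is for batch learning of two-component sub-Gaussian mixtures in the overparameterized regime. A fourth power of the margin also arises when a kernel is used as a similarity function (Balcan et al., 2008). We know of no earlier mistake bound of this kind for adversarial orderings.

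Our proof of Theorem 10 replaces examples, one at a time, by averages of unsampled ones. It uses Maurey's sampling argument, as in (Schapire et al., 1998), and is inspired by the container method (Balogh et al., 2015). Theorem 15 adapts the paired examples of (Kivinen et al., 1997; Chen and Zhu, 2002). Lower bounds for all embeddings go back to (Ben-David et al., 2002; Warmuth and Vishwanathan, 2005). Theorem 16 combines the sign-pattern counting of the first of these with the span argument of (Kamath et al., 2020). What it adds is the dependence on sparsity and the treatment of counterexamples.

Our bounds are asymptotic, and their constants are not tuned. For queries with many terms, a factor $k$ remains between the upper bound and the lower bound for arbitrary embeddings.

Section 2 defines the algorithm and the corpora. Section 3 proves the technical lemmas, and Section 4 the bounds. Section 5 draws consequences, and Section 6 lists open problems.

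## 2. Rocchio's Algorithm on a Random Corpus

A *corpus* is a list of $N$ documents in $\{0,1\}^n$, where $n\ge2$. Documents with different indices count as different. A *target* labels each document $+1$ (relevant) or $-1$ (irrelevant). A nonempty set $Q\subseteq[n]$ defines the disjunction under which a document is relevant when it contains a term of $Q$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

The four typical similarities are the inner product and the dice, cosine and Jaccard coefficients:

$$
\langle q,v\rangle,\qquad \frac{2\langle q,v\rangle}{\|q\|^2+\|v\|^2},\qquad \frac{\langle q,v\rangle}{\|q\|\|v\|},\qquad \frac{\langle q,v\rangle}{\|q\|^2+\|v\|^2-\langle q,v\rangle},
$$

with $0/0=0$.

DEFINITION 1. *A* Rocchio algorithm *fixes an embedding $\phi$ of the documents in a real Hilbert space and an initial query $q_1$. Both may depend on the corpus, but not on the target. After $z_1,\dots,z_t$ have been judged, it chooses a query $q\in\operatorname{span}\{q_1,\phi(z_1),\dots,\phi(z_t)\}$, one of the four similarities, and a threshold. It declares an unjudged document $z$ relevant if the similarity of $q$ and $\phi(z)$ is at least the threshold. The user then judges a misclassified unjudged document, which counts as a* mistake. *The search ends when there is no such document.*

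Clearing denominators puts every such classifier in the form

$$
z\text{ is relevant}\iff \langle q,\phi(z)\rangle\ge\tau(\|\phi(z)\|). \tag{1}
$$

Here $q$ lies in the same span, and $\tau(s)$ is a linear combination of $1$, $s$, $s^2$ and $\mathbf 1[s=0]$.

An *adversarial* user may return any misclassified unjudged document. A *random* user returns a uniformly random one, as in (Angluin and Dohrn, 2017). A *sympathetic* user may volunteer any documents at all.

The *Perceptron* on labeled vectors $(v,y)$ starts from $q=0$, predicts $+1$ if $\langle q,v\rangle\ge0$, and adds $yv$ to $q$ after each mistake. If its mistakes are $(v_1,y_1),\dots,(v_t,y_t)$, then $y_l\sum_{j<l}y_j\langle v_j,v_l\rangle\le0$ for every $l$. Summing gives

$$
\sum_{j\ne l}y_jy_l\langle v_j,v_l\rangle\le0. \tag{2}
$$

DEFINITION 2. *Let $w\in(0,1]^n$, $\theta\in[0,1/2]^n$ and $b>0$. The* weighted algorithm *uses $\phi(z)_i=\sqrt{w_i}(z_i-\theta_i)$, the query $\sum_jy_j\phi(z_j)$, the inner product, and the threshold $-b\sum_jy_j$, where $y_j$ is the label of $z_j$. It is the Perceptron on the vectors $(\phi(z),\sqrt b)$. The* plain algorithm *is the case $w_i=1$, $\theta_i=0$, $b=1$.*

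DEFINITION 3. *Let $P\in[0,1]^{N\times n}$. In a* $P$-corpus, *document $a$ contains term $i$ with probability $P_{ai}$, and all these events are independent. Its* overlap *is $\lambda=\max_a\sum_iP_{ai}^2$. The corpus is* uniform *if all entries equal $p$, in which case $\lambda=np^2$.*

REMARK 4. (a) By the Cauchy–Schwarz inequality, two documents share at most $\lambda$ terms in expectation.

(b) Topic models give $P$-corpora after conditioning on the hidden variables. Suppose each document has a Poisson number of words, with mean at most $s$, drawn independently from its own mixture of topics (Papadimitriou et al., 2000; Blei et al., 2003). Given the mixtures, all term counts are independent. If no topic gives any term probability above $\sigma$, then $\lambda\le s^2\sigma$, whatever the number of topics.

(c) In Definition 1 no document is judged twice. The adversary in (Chen and Zhu, 2002) obeys this rule. Theorem 10 and its corollaries hold without it.

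## 3. Technical Lemmas

The first two lemmas share the following setting. Let $G$ be a symmetric $M\times M$ matrix with entries in $[-r,r]$. Let $X\subseteq[M]$ contain each index independently with probability $\pi\in(0,1/16]$. For $0<\delta<1$ put

$$
L=\ln(4M),\qquad u_0=\lceil4L+2\ln(20/\delta)\rceil .
$$

LEMMA 5. *With probability at least $1-\delta$ the following holds. For every integer $u\ge u_0$ and every probability vector $\mu$ on $[M]$, there is a set $A\subseteq[M]$ of size $\min\{M,\lceil u/(8\pi)\rceil\}$ such that $|A\cap X|<u$ and*

$$
(G\mu)_{a'}\le(G\mu)_a+8rL/\sqrt u\qquad\text{for all }a'\in A,\ a\notin A .
$$

*Proof.* Put $f=\lfloor u/(4L)\rfloor\ge u/(8L)$. For $F\in[M]^f$, let $g_F$ be the average of the columns of $G$ listed in $F$. Let $A_u(F)$ consist of the required number of indices with the smallest values of $g_F$, with ties broken by index.

This set does not depend on $X$, and $\mathbb E|A_u(F)\cap X|\le u/8+1$. Hence $\mathbb E e^{|A_u(F)\cap X|}\le e^{u/4+2}$. There are $M^f\le e^{u/4}$ choices of $F$. By Markov's inequality, the probability that $|A_u(F)\cap X|\ge u$ for some $u\ge u_0$ and some $F$ is at most

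$$
\sum_{u\ge u_0}e^{2-u/2}\le20e^{-u_0/2}\le\delta .
$$

Given $\mu$, draw the entries of $F$ independently from $\mu$. By Hoeffding's inequality, each coordinate of $g_F-G\mu$ exceeds $r\sqrt{2L/f}$ in absolute value with probability at most $2e^{-L}=1/(2M)$. So some $F$ has $\|g_F-G\mu\|_\infty\le4rL/\sqrt u$. Take $A=A_u(F)$. □

The next lemma is the main step. It moves mass off the sample and spreads it thinly, with little increase in the quadratic form.

LEMMA 6. *Suppose the event of Lemma 5 holds. Let $\mu$ be a probability vector, $t$ a positive integer, and $S\subseteq X$ a set with $\mu_a\ge1/t$ for all $a\in S$. There is a nonnegative vector $\nu$, supported outside $X$, such that $\mu'=\mu-\mathbf 1_S/t+\nu$ satisfies*

$$
\|\mu'\|_1\ge1-\frac{u_0}t,\qquad \|\nu\|_2^2\le\frac{64\pi}t,\qquad \mu'^TG\mu'\le\mu^TG\mu+\frac{32rL}{\sqrt t}+\frac{(2u_0+4)r}t .
$$

*Proof.* Note that $|S|\le t$. We maintain a probability vector $\bar\mu$ and a set $U$, initially $\mu$ and $S$.

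While $u=|U|\ge u_0$, apply Lemma 5 to $u$ and $\bar\mu$. Since $|A\cap X|<u$, some $a\in U$ lies outside $A$. In particular $A\ne[M]$, so

$$
|A\setminus X|\ge\frac u{8\pi}-u\ge\frac u{16\pi}.
$$

Let $\sigma_u$ be the uniform distribution on $A\setminus X$. Add $(\sigma_u-e_a)/t$ to $\bar\mu$ and remove $a$ from $U$. The form $\bar\mu^TG\bar\mu$ increases by

$$
\frac2t(\sigma_u-e_a)^TG\bar\mu+\frac1{t^2}(\sigma_u-e_a)^TG(\sigma_u-e_a)\le\frac{16rL}{t\sqrt u}+\frac{4r}{t^2}.
$$

Each value $u\le t$ occurs at most once, so these increases total at most $32rL/\sqrt t+4r/t$. The added mass $\nu=\sum_u\sigma_u/t$ satisfies

$$
\|\nu\|_2\le\frac1t\sum_{u\le t}4\sqrt{\pi/u}\le8\sqrt{\pi/t}.
$$

When $|U|<u_0$, subtract $d=\mathbf 1_U/t$ from $\bar\mu$. This removes mass at most $u_0/t$ and changes the form by $-d^TG(2\bar\mu-d)\le2ru_0/t$. The result is $\mu'$. □

For independent terms we can bound the contribution of each term to (2) directly.

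LEMMA 7. *Let $x_1,\dots,x_t$ be independent Bernoulli variables with means $p_j$. Fix signs $y_j$ and a number $\theta\in[0,1/2]$. Put $S=\sum_jy_j(x_j-\theta)$ and $D=\sum_j(x_j-\theta)^2$. For $0\le\beta\le1$,*

$$
\ln\mathbb Ee^{\beta(D-S^2)}\le5\beta\sum_j(p_j-\theta)^2+11\beta^2t\sum_jp_j^2, \tag{3}
$$

$$
\ln\mathbb Ee^{\beta D}\le2\beta\sum_j\big((p_j-\theta)^2+p_j\big). \tag{4}
$$

*Proof.* Inequality (4) follows from $e^{\beta s}\le1+2\beta s$ for $s\in[0,1]$.

For (3), let $\omega$ be a centered Gaussian of variance $2\beta$, so that $e^{-\beta S^2}=\mathbb E_\omega e^{\mathrm i\omega S}$. Put $\beta'=\beta(1-2\theta)$ and $\zeta=e^{\beta'+\mathrm i\omega}-1$. Since $(x_j-\theta)^2=\theta^2+(1-2\theta)x_j$, independence gives

$$
\mathbb Ee^{\beta(D-S^2)}\le e^{t\beta\theta^2}\,\mathbb E_\omega\prod_j|1+p_j\zeta| .
$$

From $|\zeta|^2=e^{2\beta'}-1-2\operatorname{Re}\zeta$ and $1+s\le e^s$ we obtain

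$$
|1+p\zeta|\le\exp\Big(p(1-p)\operatorname{Re}\zeta+\tfrac12p^2(e^{2\beta'}-1)\Big).
$$

Write $\operatorname{Re}\zeta=e^{-2\beta\theta}Z-(1-e^{-2\beta\theta})$, where $Z=e^\beta\cos\omega-1$. Then

$$
\mathbb EZ=0,\qquad Z\le2\beta,\qquad \mathbb EZ^2=\cosh2\beta-1\le4\beta^2 .
$$

It follows that $\mathbb Ee^{aZ}\le e^{4a^2\beta^2}$ for all $a\ge0$. If $2a\beta\le1$, use $e^s\le1+s+s^2$ for $s\le1$. Otherwise use $aZ\le2a\beta\le4a^2\beta^2$.

The total coefficient $a$ of $Z$ lies between $0$ and $\sum_jp_j$. The random part therefore contributes at most $4\beta^2t\sum_jp_j^2$ to the logarithm.

Next use $1-e^{-s}\ge s-s^2/2$ and $(e^{2s}-1)/2\le s+3s^2$ on $[0,1]$. An index with mean $p$ contributes the deterministic amount

$$
\begin{aligned}
&\beta\theta^2-p(1-p)(1-e^{-2\beta\theta})+\tfrac12p^2(e^{2\beta'}-1)\\
&\qquad\le\beta(p-\theta)^2+2\beta^2\theta^2+3\beta^2p^2\\
&\qquad\le5\beta(p-\theta)^2+7\beta^2p^2 ,
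\end{aligned}
$$

where the last step uses $\theta^2\le2(p-\theta)^2+2p^2$. Adding the two parts proves (3). □

The last two lemmas serve the lower bounds. The first says that a sparse symmetric sum has Gaussian-size deviations, whatever its coefficients.

LEMMA 8. *Let $\xi$ have independent symmetric coordinates in $\{0,\pm1\}$, each nonzero with probability $\rho>0$. If $\ell\ge1$ is an integer with $2\rho\ell^2\le1$, then for every vector $v$,*

$$
\Pr\Big[\langle v,\xi\rangle\ge\sqrt{\rho\ell/8}\,\|v\|\Big]\ge\min\{\rho/4,\ ce^{-2\ell}\}.
$$

*Proof.* We may assume $\|v\|=1$. Suppose some $v_i^2\ge\rho\ell$. With probability at least $\rho/4$ the $i$-th summand is positive and the sum of the others is nonnegative, which suffices.

Otherwise every $v_i^2<\rho\ell\le1/(2\ell)$. Greedily form $\ell$ disjoint groups of coordinates, each with squared norm in $[1/(2\ell),1/\ell)$. Their partial sums $Y_g$ are independent and symmetric, with variances $\sigma_g^2\ge\rho/(2\ell)$. Also

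$$
\mathbb EY_g^4\le3\sigma_g^4+\rho\ell\sigma_g^2\le5\ell^2\sigma_g^4 .
$$

For each $g$ there is $u_g\ge1/2$ with $\Pr[|Y_g|\ge u_g\sigma_g]\ge1/(8u_g^3)$. If not, we would have

$$
1=\int_0^\infty2u\Pr[|Y_g|\ge u\sigma_g]\,du\le\tfrac14+\tfrac12 .
$$

The fourth moment bound and Markov's inequality give $u_g\le40\ell^2$.

Let $h$ be the first index with $u_1+\dots+u_h\ge\ell/2$. Consider the event that $Y_g\ge u_g\sigma_g$ for all $g\le h$ and that the remaining coordinates have a nonnegative sum. On this event $\langle v,\xi\rangle\ge\sqrt{\rho\ell/8}$. Since $16u^3\le e^{3u}$, its probability is at least

$$
\frac12\prod_{g\le h}\frac1{16u_g^3}\ge\frac{e^{-3\ell/2}}{32(40\ell^2)^3}\ge ce^{-2\ell}. \qquad\square
$$

For the second we use Warren's theorem (Warren, 1968): $K\ge V$ real polynomials of degree at most two in $V$ variables have at most $(8eK/V)^V$ sign patterns without zeros.

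LEMMA 9. *There is a constant $C_0$ with the following property. Let $\rho\le1/2$, $m\le N$ and $\rho^2m\ge C_0$. Let $m$ targets label $N$ documents, with all labels independent and each positive with probability in $[\rho/3,\rho]$. Put $d=\lfloor\rho m/4000\rfloor$.*

*With probability at least $1-e^{-\sqrt m}$, for every assignment of vectors $f_z\in\mathbb R^d$ to the documents, fewer than $m/4$ targets agree on all but at most $\rho N/100$ documents with some zero-free pattern $z\mapsto\operatorname{sign}\langle a,f_z\rangle$.*

*Proof.* By Chernoff's bound, all targets have at least $\rho N/4$ relevant documents, except with probability $me^{-\rho N/96}$.

Fix a labeling. The number of labelings within distance $\rho N/100$ of it is at most $(100e/\rho)^{\rho N/100}\le\rho^{-\rho N/10}$. Under a given target, any labeling with at least $\rho N/4$ positive entries has probability at most $\rho^{\rho N/4}$. So the target has that many relevant documents and is close to the fixed labeling with probability at most $\rho^{\rho N/8}$.

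Now fix $\lceil m/4\rceil$ targets. The values $\langle a_i,f_z\rangle$ are at most $mN$ quadratic polynomials in at most $2dN$ variables. After padding, Warren's theorem bounds the number of their sign patterns by

$$
(4em/d)^{2dN}\le(16000e/\rho)^{\rho mN/2000}\le\rho^{-\rho mN/100}.
$$

By independence of the targets and a union bound, the total failure probability is at most

$$
me^{-\rho N/96}+2^m\rho^{\rho mN(1/32-1/100)} .
$$

Since $\rho N\ge\sqrt{C_0m}$, this is at most $e^{-\sqrt m}$ when $C_0$ is large. □

## 4. Upper and Lower Bounds

We begin with the bound that assumes nothing about the coordinates. Labeled vectors $(v_a,y_a)$ have *margin* $\gamma>0$ if some unit vector $u$ satisfies $y_a\langle u,v_a\rangle\ge\gamma$ for all $a$.

THEOREM 10. *Let $(v_1,y_1),\dots,(v_M,y_M)$ be labeled vectors in a Hilbert space with margin $\gamma$. Suppose $\|v_a\|\le R$ for all $a$, and $|\langle v_a,v_{a'}\rangle|\le r$ for $a\ne a'$. Put $\kappa=1+r/\gamma^2$. Keep each vector independently with probability $\pi>0$. With probability at least $1-\delta$, the Perceptron makes at most*

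$$
C\Big(\frac{\pi R^2}{\gamma^2}+\kappa^2\ln^2(4M)+\kappa\ln\frac1\delta\Big)
$$

*mistakes on every sequence of retained vectors, repetitions allowed.*

*Proof.* For $\pi>1/16$ this follows from Novikoff's bound $R^2/\gamma^2$. Otherwise define $G_{aa'}=y_ay_{a'}\langle v_a,v_{a'}\rangle$ for $a\ne a'$ and $G_{aa}=0$. Let $X$ be the retained set, and assume the event of Lemma 5.

Suppose a sequence causes $t$ mistakes, of which $t_a$ are on $v_a$. Put $\mu_a=t_a/t$ and $S=\{a:t_a\ge1\}$. Inequality (2) reads

$$
\mu^TG\mu+\frac1{t^2}\sum_{a\in S}t_a(t_a-1)\|v_a\|^2\le0 .
$$

Take $\mu'$ and $\nu$ from Lemma 6. Then $\mu'_a=(t_a-1)/t$ on $S$, and $\mu'=\nu$ elsewhere. Therefore

$$
\begin{aligned}
\Big\|\sum_a\mu'_ay_av_a\Big\|^2
&=\mu'^TG\mu'+\frac1{t^2}\sum_{a\in S}(t_a-1)^2\|v_a\|^2+\sum_a\nu_a^2\|v_a\|^2\\
&\le\frac{32rL}{\sqrt t}+\frac{(2u_0+4)r}t+\frac{64\pi R^2}t .
\end{aligned}
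$$

Since $\mu'\ge0$, the margin makes the left side at least $\gamma^2\|\mu'\|_1^2$. If $t\ge2u_0$, this is at least $\gamma^2/4$. So either $t<2u_0$, or one of the three terms on the right is at least $\gamma^2/12$. In every case

$$
t\le C\big(\pi R^2/\gamma^2+r^2L^2/\gamma^4+\kappa u_0\big),
$$

which gives the claim. □

COROLLARY 11. *Let $\mathcal D$ be any distribution on labeled vectors of norm at most $R$ with margin $\gamma$. Suppose two independent draws satisfy $|\langle v,v'\rangle|\le r$ except with probability $\eta$. Put $M=\lceil NR^2/\gamma^2\rceil$ and $\kappa=1+r/\gamma^2$. With probability at least $1-2\delta-M^2\eta$ over $N$ independent draws, the Perceptron makes at most $C(\kappa^2\ln^2(4M)+\kappa\ln(1/\delta))$ mistakes on every sequence formed from them.*

*Proof.* Draw $M$ vectors and keep each with probability $\pi=\gamma^2/R^2$. By Theorem 10, the bound fails for the retained vectors with probability at most $\delta+M^2\eta/2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, so with that probability at least $N$ vectors are retained. Given this, the first $N$ of them are independent draws from $\mathcal D$. The failure probability for $N$ draws is thus at most $2\delta+M^2\eta$. □

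COROLLARY 12. *Take any collection of $M$ documents in which each has at most $s$ terms and any two share at most $r$ terms, where $r,s\ge1$. Form the corpus by keeping each with probability $\pi$. With probability at least $1-\delta$, the plain algorithm makes $O(\pi ks+k^2r^2\ln^2(nM/\delta))$ mistakes for every disjunction of at most $k$ terms and every user.*

*Proof.* The vectors $(z,1)$ have squared norms at most $s+1$ and pairwise inner products in $[0,r+1]$. The direction $(\mathbf 1_Q,-1/2)$ gives $\gamma^2\ge1/(4k+1)$. Apply Theorem 10 with $\delta/n^k$ to each of the at most $n^k$ disjunctions. □

For independent terms we obtain a sharper bound.

THEOREM 13. *Run the weighted algorithm on a $P$-corpus. Put*

$$
\Lambda=\max_a\sum_iw_i^2P_{ai}^2,\qquad \Gamma=\max_a\sum_iw_i(P_{ai}-\theta_i)^2,\qquad L=\ln\frac{4nN}\delta .
$$

*With probability at least $1-\delta$, for every disjunction $Q$ and every user, the number of mistakes is at most $C\big(U^2\Lambda L+U(L+\Gamma+b)\big)$, where*

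$$
U=\sum_{i\in Q}\frac1{w_i}+\frac1b\Big(\sum_{i\in Q}\theta_i-\frac12\Big)^2 .
$$

*Proof.* For different documents $z_1,\dots,z_t$ and signs $y_1,\dots,y_t$, put

$$
S_0=\sum_jy_j,\qquad S_i=\sum_jy_j(z_{ji}-\theta_i),\qquad D_i=\sum_j(z_{ji}-\theta_i)^2,
$$

$$
V=\sum_{i\in Q}w_iD_i+\sum_{i\notin Q}w_i(D_i-S_i^2).
$$

First fix the document indices, the signs, and a set $Q$ with $|Q|\le t$. The summands of $V$ are independent, and $\sum_{i\in Q}w_iP_{ai}\le\sqrt{t\Lambda}$ for every $a$. Apply Lemma 7 to term $i$ with parameter $\beta w_i$, where $0<\beta\le1$. This gives

$$
\ln\mathbb Ee^{\beta V}\le5\beta t\Gamma+11\beta^2t^2\Lambda+2\beta t\sqrt{t\Lambda}.
$$

Take $\beta=\min\{1,\sqrt{L/(t\Lambda)}\}$. By Markov's inequality, except with probability $e^{-tL}$,

$$
V\le t\big(5\Gamma+L+14\sqrt{t\Lambda L}\big). \tag{5}
$$

There are at most $(2nN)^t$ choices for each $t$. So (5) holds for all of them, except with probability $\sum_{t\ge1}(\delta/2)^t\le\delta$.

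Now let $z_1,\dots,z_t$ be the mistakes in a search for $Q$, with their true labels. We may assume $t\ge|Q|$, since $|Q|\le U$. Each label satisfies $y_j(\sum_{i\in Q}z_{ji}-1/2)\ge1/2$. Summing and applying the Cauchy–Schwarz inequality,

$$
\frac{t^2}4\le\Big(\sum_{i\in Q}S_i+\Big(\sum_{i\in Q}\theta_i-\frac12\Big)S_0\Big)^2\le U\Big(bS_0^2+\sum_{i\in Q}w_iS_i^2\Big).
$$

Inequality (2) says that $b(S_0^2-t)+\sum_iw_i(S_i^2-D_i)\le0$. Hence the last bracket is at most $bt+V$. By (5),

$$
t\le4U(b+5\Gamma+L)+56U\sqrt{t\Lambda L},
$$

and solving for $t$ proves the theorem. □

Suppose all rows of $P$ equal $(p_1,\dots,p_n)\in[0,1/2]^n$. Divide the terms into $J=\lceil\log_2n\rceil+1$ *bands*. Band $\ell<J$ consists of the terms with $2^{-\ell-1}<p_i\le2^{-\ell}$, and band $J$ consists of the rest. Let $\lambda(i)$ be the sum of $p_j^2$ over the band containing $i$.

COROLLARY 14. *Each of the following holds with probability at least $1-\delta$, simultaneously for all disjunctions $Q$ of at most $k$ terms and all users. Here $L=\ln(4nN/\delta)$.*

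*(a) On a $P$-corpus of overlap $\lambda$, the plain algorithm makes at most $Ck(1+k\lambda)L$ mistakes.*

*(b) If all rows of $P$ equal $(p_1,\dots,p_n)\in[0,1/2]^n$, the weighted algorithm with*

$$
w_i=(1+k\lambda(i))^{-1/2},\qquad\theta_i=p_i,\qquad b=J
$$

*makes at most $CJL\sum_{i\in Q}(1+k\lambda(i))$ mistakes.*

*Proof.* In (a) we have $\Lambda=\Gamma=\lambda$ and $U\le k+1/4$.

In (b) we have $\Gamma=0$. Each band contributes at most $1/k$ to $\Lambda$, so $\Lambda\le J/k$. Put $U_0=\sum_{i\in Q}1/w_i$ and $T=\sum_{i\in Q}1/w_i^2$. Then $1\le U_0\le T$ and $U_0^2\le kT$. Moreover

$$
\Big(\sum_{i\in Q}p_i\Big)^2\le U_0\sum_{i\in Q}w_ip_i^2\le U_0\sqrt{k\Lambda}\le U_0J,
$$

so $U\le2U_0$. Theorem 13 gives $O(JLT)$ mistakes. □

Part (a) allows an adversarial user and uses only the factors $\pm1$. We now show that the best user and the best factors gain only a constant.

THEOREM 15. *Fix $\varepsilon\in(0,1)$ and $A\ge2$, and let $n\to\infty$ with*

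$$
n^2\le N\le n^A,\qquad k^2p\le n^{-\varepsilon},\qquad knp^2\ge1 .
$$

*Consider a uniform corpus, a fixed disjunction $Q$ of $k$ terms, and the embedding $\phi(z)=z$. There is $c'=c'(\varepsilon,A)>0$ such that the following holds with probability $1-o(1)$. For every set $S$ of at most $c'k^2np^2\ln n$ documents, every classifier (1) with $q\in\operatorname{span}(S\cup\{\mathbf 1\})$ misclassifies a document outside $S$.*

*Consequently, with this embedding and the zero initial query, the optimal number of judgments is $\Theta(k^2np^2\log n)$ for sympathetic, random and adversarial users alike.*

*Proof.* The hypotheses imply $np\ge n^\varepsilon$, $p\ge n^{-2/3}$ and $k\le n^{1/3}$. Put

$$
h=\lceil(A+1)/\varepsilon\rceil,\qquad c'=\frac{\varepsilon}{216h^2},\qquad t=\lfloor c'k^2np^2\ln n\rfloor .
$$

It suffices to treat $|S|=t$. Note that $t\ln(3nN)=o(np)$ and $t\ln N=o(p^2N)$.

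Choose a set $Q'$ of $k$ terms disjoint from $Q$. Arrange the other terms in $n'\ge n/3$ pairs $(l,l')$, with at most one left over. For a vector $x$, let $\partial x\in\mathbb R^{n'}$ list the differences $x_l-x_{l'}$. For a random document, $\partial x$ has the distribution in Lemma 8 with $\rho=2p(1-p)\ge p$.

*Step 1: two properties of the corpus.* Every document has at most $h$ terms in $Q\cup Q'$, except with probability $N(2kp)^h=o(1)$. We claim that, also with probability $1-o(1)$,

$$
\Big\|\sum_j\alpha_j\,\partial x_j\Big\|\ge\tfrac13\sqrt{np}\,\|\alpha\| \tag{6}
$$

for all $t$ different documents $x_1,\dots,x_t$ and all $\alpha\in\mathbb R^t$.

Fix the indices and a unit vector $\alpha$. The coordinates $Y$ of the sum are independent, with $\mathbb EY^2=\rho$ and $\mathbb EY^4\le\rho+3\rho^2\le4\rho$. Thus $\mathbb Ee^{-Y^2/8}\le1-3\rho/32$. The squared norm is therefore below $n'\rho/2$ with probability at most $e^{-n'\rho/32}\le e^{-np/96}$.

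Take a union bound over the $N^t$ choices of indices and a $(1/n)$-net of the unit sphere with at most $(3n)^t$ points. The map $\alpha\mapsto\sum_j\alpha_j\partial x_j$ has norm at most $\sqrt{tn'}\le n$. So every unit vector has an image of norm at least $\sqrt{np/6}-1$, which proves (6).

*Step 2: every available classifier has error $\Omega(p^2)$.* Assume both properties, and let $q=\alpha_0\mathbf 1+\sum_{j=1}^t\alpha_jx_j$ and $\alpha=(\alpha_1,\dots,\alpha_t)$. Then

$$
\sum_{i\in Q}q_i-\sum_{i\in Q'}q_i\le h\sqrt t\,\|\alpha\| .
$$

So there are $i\in Q$ and $i'\in Q'$ with $q_i-q_{i'}\le h\sqrt t\,\|\alpha\|/k$.

Let $z$ be a fresh random document on the terms outside $Q\cup Q'$. Let $\bar z$ be obtained by exchanging the two entries of every pair. The documents $z^-=z+e_{i'}$ and $z^+=\bar z+e_i$ have equal norms. The first is irrelevant and the second is relevant, and

$$
\langle q,z^-\rangle-\langle q,z^+\rangle=\langle\partial q,\partial z\rangle-(q_i-q_{i'}).
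$$

Whenever this is nonnegative, the classifier (1) errs on one of them.

Apply Lemma 8 with $\ell=\lfloor\frac12\ln(1/p)\rfloor$. For large $n$ we have $\ell\ge(\varepsilon/3)\ln n$ and $2\rho\ell^2\le1$. By (6) and $\partial\mathbf 1=0$, with probability at least $cp$,

$$
\langle\partial q,\partial z\rangle\ge\sqrt{np^2\ell/72}\,\|\alpha\|\ge h\sqrt t\,\|\alpha\|/k .
$$

A fresh document restricts to $e_i$ on $Q\cup Q'$ with probability $p(1-p)^{2k-1}\ge p/2$, and is then distributed as $z^+$. The same holds for $e_{i'}$ and $z^-$. So the classifier errs on a fresh document with probability greater than $\eta=cp^2/3$.

*Step 3: some error lies in the corpus.* We use the following bound (Blumer et al., 1989). For a class of VC dimension at most $d$ and $N'\ge\max\{d,8/\eta\}$ independent examples, the probability that some member with error above $\eta$ classifies all of them correctly is at most $2(2eN'/d)^d2^{-\eta N'/2}$.

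Fix the indices of $S$ and condition on its documents. The classifiers in question are halfspaces in $t+5$ fixed features, and the other $N-t$ documents are independent. Summing over $S$, the probability that some classifier with error above $\eta$ is correct outside $S$ is at most

$$
2N^t(2eN)^{t+5}2^{-\eta(N-t)/2}=o(1).
$$

This proves the lower bound. The matching upper bound is Corollary 14(a) with $\delta=1/n$. □

Finally we allow every embedding.

THEOREM 16. *Let $\rho\le1/2$, $m\le N$ and $\rho^2m\ge C_0$. In a $P$-corpus, take $m$ disjunctions on disjoint sets of terms, each satisfied by each document with probability in $[\rho/3,\rho]$. With probability at least $1-e^{-\sqrt m}$, the corpus has the following property.*

*Every Rocchio algorithm, facing a random user and a uniformly random one of these targets, makes more than $c\rho^2m$ mistakes with probability at least $1/2$. This holds even if the search ends as soon as at most $\rho N/200$ documents are misclassified.*

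*Proof.* Assume the event of Lemma 9, with $d$ as defined there. Fix any random choices of the algorithm, and put $T=\lfloor c\rho^2m\rfloor$.

Draw one infinite stream $\zeta_1,\zeta_2,\dots$ of independent uniform documents from the corpus, independently of the target. Simulate the random user by reading on in the stream until a misclassified unjudged document appears. Stop the simulation when the search ends or $T$ documents have been judged.

While the search has not ended, each judgment takes at most $200/\rho$ draws in conditional expectation. The expected total is at most $200T/\rho\le(d-5)/4$, for small $c$ and large $C_0$. So with probability at least $3/4$, all judged documents are among $\zeta_1,\dots,\zeta_{d-5}$.

Define $f_z\in\mathbb R^d$ to have the coordinates

$$
\langle\phi(\zeta_j),\phi(z)\rangle\ \ (j\le d-5),\quad\langle q_1,\phi(z)\rangle,\quad1,\quad\|\phi(z)\|,\quad\|\phi(z)\|^2,\quad\mathbf 1[\phi(z)=0].
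$$

These vectors do not depend on the target.

Suppose the search ends within $T$ mistakes and $d-5$ draws. By (1), its last classifier is a halfspace in $f_z$. A small increase in the constant coefficient removes ties. Counting judged documents too, this halfspace errs on at most $\rho N/200+T\le\rho N/100$ documents. By Lemma 9, for each stream this happens for fewer than $m/4$ targets.

The search therefore ends within $T$ mistakes with probability at most $1/4+1/4$. □

## 5. Discussions

### 5.1. Rocchio's Algorithm and Winnow

On a uniform corpus a document has $s=np$ terms on average, and $\lambda=s^2/n$. Let $N$ be polynomial in $n$.

If $s\le\sqrt{n/k}$, Corollary 14(a) gives $O(k\log n)$ mistakes, which is Winnow's guarantee. For longer documents in the range of Theorem 15, Rocchio's algorithm needs

$$
\Theta\Big(\frac{ks^2}n\cdot k\log n\Big)
$$

judgments. There Winnow, facing an adversary, is better by a factor $\Omega(ks^2/n)$ than Rocchio's algorithm with a sympathetic user.

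Novikoff's theorem gives $O(ks)$ in this range. Up to the logarithm, the true cost is that bound multiplied by the fraction $ks/n$ of documents that are relevant. For $k=1$ and $s=\sqrt n$, the worst-case bound is linear in $n$, Novikoff's bound is $O(\sqrt n)$, and the true cost is $\Theta(\log n)$.

### 5.2. The Influence of the Similarity

Take independent terms with frequencies $p_i\le1/2$, let $N\ge n$, and consider one-term queries. Corollary 14(b) retrieves each term $i$ with $O((1+\lambda(i))\log n\log(nN))$ mistakes.

Conversely, suppose $\lambda(i)\ge C_0$. Then $i$ lies in a band $\ell<J$. Apply Theorem 16 to the terms of that band, with $\rho=2^{-\ell}$. Every embedding needs $\Omega(\lambda(i))$ mistakes on average over the band. So one fixed weighting is within logarithmic factors of the best embedding for each band, even if that embedding is trained on the corpus for that band alone.

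For the Zipf-type law $p_i=s/(i+2s)$, with $s\ge1$ and $i+s\le n/2$, we have $\lambda(i)=\Theta(s^2/(i+s))$. Terms of rank about $i$ thus cost $1+s^2/(i+s)$ judgments, up to logarithms. For $s\le i\le s^2$ the weight $w_i$ is of order $(sp_i)^{-1/2}$, and for rarer terms it is of order one. This is a capped power-law form of inverse document frequency (Spärck Jones, 1972).

The proof of Theorem 16 uses only that each judged document contributes one fixed function of $z$. It therefore also covers scores $\sum_j\alpha_jK(z_j,z)$ for any real function $K$, symmetric or not.

### 5.3. Sharpness of the Perceptron Bound

Both main terms of Theorem 10 are needed.

For the first, take $M$ orthogonal vectors of norm $R$, all labeled $-1$. Then $r=0$ and $\gamma=R/\sqrt M$. Every retained vector causes a mistake, so the expected number of mistakes is $\pi R^2/\gamma^2$.

For the second, take a uniform corpus with $N=n$ and $\lambda=n^{\Omega(1)}$, a one-term target, and the vectors $(z-p\mathbf 1,1)$. The margin is constant. By Bernstein's inequality, Corollary 11 applies with $\kappa=O(\sqrt{\lambda\log n})$. Theorem 16 gives $\Omega(\lambda)$ mistakes, so the exponent $2$ of $\kappa$ cannot be lowered.

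## 6. Conclusions and Open Problems

Small overlap between documents is enough to make Rocchio's algorithm efficient on a random corpus, even against an adversary and even when the documents are long. For independent terms, our lower bounds show that large overlap is a real obstacle. In the settings of Theorems 15 and 16, neither a sympathetic user nor a different embedding removes it. Three questions remain.

PROBLEM 1. For $k$-term disjunctions on a uniform sparse corpus, Theorem 16 with $m=\lfloor n/k\rfloor$ and $\rho=kp$ gives $\Omega(k\lambda)$ mistakes for all embeddings. The standard embedding needs $\Theta(k^2\lambda\log n)$. Can a nonlinear embedding save the factor $k$?

PROBLEM 2. Can the factor $\ln^2(4M)$ in Theorem 10 be replaced by $\ln(4M)$?

PROBLEM 3. Real collections contain near-duplicates, which make the maximum overlap large. Is there a version of Theorem 10 that tolerates a few large overlaps for each document?
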